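\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\A}{\mathcal A}
\newcommand{\V}{\mathcal V}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\En}{\mathcal E}
\newcommand{\g}{\mathbf g}
\newcommand{\G}{\mathbf G}
\newcommand{\fm}{\mathfrak m}
\newcommand{\rd}{\mathrm d}
\newcommand{\ddc}{\mathrm{dd}^c}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{\bf The disc filled by the singular values\\ of a random rectangular tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We determine where the singular values of a large rectangular tensor typically lie. The order $l=p+q\ge3$ is fixed and the two dimensions are comparable. The entries are independent, real or complex, with a common mean, bounded moments and a weak anti-concentration property (bounded densities suffice). Their variances form an arbitrary tensor $\V$ with entries bounded above and below. We prove that the nonzero singular values, counted with multiplicity, have an asymptotically deterministic, rotation invariant distribution, given by a convex minimization over diagonal scalings. Apart from a vanishing proportion, they asymptotically lie in, and fill, the disc of radius
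\[
\Gamma\Big(\frac{l}{l-1}\Big)^{(l-1)/2}\sqrt{\lambda_0(\V)},
\]
where $\lambda_0(\V)$ is the largest singular value of the nonnegative tensor $\V$. This radius has the order of the square root of the radius of the $S$-type inclusion sets. For identically distributed entries the distribution is found explicitly.

\medskip
\noindent{\bf Keywords}: rectangular tensor; singular value; inclusion set; random tensor; resultant\\
{\bf AMS Subject Classification}: 15A18; 15A69; 60B20; 32U05.

\section{Introduction}

Fix positive integers $p,q$, and write $l=p+q$, $d=l-1$ and $N=m+n$. A $(p,q)$th order $m\times n$ dimensional rectangular tensor is a real or complex array $\A=(a_{i_1\cdots i_pj_1\cdots j_q})$ with $1\le i_r\le m$ and $1\le j_r\le n$. For $x\in\C^m$ and $y\in\C^n$ put
\begin{align*}
(\A x^{p-1}y^q)_i&=\sum a_{ii_2\cdots i_pj_1\cdots j_q}x_{i_2}\cdots x_{i_p}y_{j_1}\cdots y_{j_q},\\
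(\A x^py^{q-1})_j&=\sum a_{i_1\cdots i_pjj_2\cdots j_q}x_{i_1}\cdots x_{i_p}y_{j_2}\cdots y_{j_q}.
\end{align*}
We write $z=(x,y)$, $z^{[d]}=(z_1^d,\dots,z_N^d)$ and $F_\A(z)=(\A x^{p-1}y^q,\A x^py^{q-1})$. Following Chang, Qi and Zhou \cite{CQZ}, $\lambda\in\C$ is a \emph{singular value} of $\A$ if $F_\A(z)=\lambda z^{[d]}$ has a solution with $x\ne0$ and $y\ne0$. It is an \emph{H-singular value} if $\lambda,x,y$ can be taken real. The largest modulus of a singular value is denoted by $\lambda_0(\A)$. These notions arose from strong ellipticity in elasticity and from quantum entanglement \cite{CQZ}.

When $\lambda\ne0$, the equations force $x$ and $y$ to vanish together. So the nonzero singular values are the nonzero roots $\lambda_1,\lambda_2,\dots$ of the resultant $\operatorname{Res}(\lambda z^{[d]}-F_\A)$, a monic polynomial in $\lambda$ of degree $Nd^{N-1}$. We always count them with their multiplicities as roots. For $l\ge3$ the degree is exponential in the dimensions, and one therefore looks for simple regions containing the roots. Sang sharpened the $S$-type region of \cite{Sang1} as follows. Let $R_i(\A)$ and $C_j(\A)$ be the sums of the moduli of the entries with $i_1=i$ and with $j_1=j$, respectively.

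\begin{thm}[{\cite[Theorem 3]{Sang2}}]\label{thm:sang}
Let $\A$ be real, let $m=n$, and let $S,\bar S$ be a partition of $\{1,\dots,n\}$ into nonempty sets. Choose $i$ in one part and $j$ in the other. Write $R_j(\A)$ or $C_j(\A)$ as $b+b'$, where $b$ collects the entries whose remaining indices all lie in the part containing $i$. Then every singular value lies in the union $\Psi^S(\A)$, over all these choices, of the sets
\[
\{\lambda\in\C:\ (|\lambda|-b')|\lambda|\le b\max\{R_i(\A),C_i(\A)\}\}.
\]
\end{thm}

The set $\Psi^S(\A)$ is a disc about the origin. We denote its radius by $\Phi^S(\A)$. Any inclusion set that uses only the moduli of the entries must contain $\lambda_0(|\A|)$, which has order $n^{l-1}$ when the entries have order one. This worst case says little about the region that the singular values really occupy. Given the sizes of the entries, what is that region for a typical tensor, and how are the singular values distributed in it?

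For eigenvalues of matrices the answer is the circular law \cite{Girko,Bai,TV} and its extension to unequal variances \cite{AEK,CHNR}. For tensors, Breiding and B\"urgisser \cite{BB} found the law of the normalized solutions of a different equation, $f(z)=\lambda z$, for unitarily invariant Gaussian systems $f$. Cooper \cite{Cooper} asked for the spectrum of a random hypergraph, and bounded the spectral radius of a random symmetric sign tensor by $O(n^{(l-1)/2}\sqrt{\log n})$. Other limit laws concern matrices obtained by unfolding or contraction \cite{BHH,SGC}, or densities defined through trace invariants \cite{Gurau,Bonnin}. We know of no limit theorem for the singular values defined above.

In this paper we answer the question for $l\ge3$ and independent entries satisfying conditions (A1)--(A3) below. No structure is imposed on the variances beyond upper and lower bounds. Theorem \ref{thm:law} gives the distribution of the singular values. Theorem \ref{thm:disc} identifies the disc that they fill in terms of the largest singular value of the nonnegative tensor of variances. Bounds such as $\Phi^S$, applied to that tensor, thus locate almost all singular values of $\A$.

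The outline of the proof follows the circular law. We use logarithmic potentials \cite{Girko}, regularization by Gaussian noise \cite{Sniady}, a Lindeberg-type comparison \cite{Chatterjee}, and a polynomial rate to remove the regularization \cite{Bai}. The matrix proofs rest on the Hermitian matrix $(A-\lambda)^*(A-\lambda)$, which is not available here. In its place we use the Monge--Amp\`ere measure of the squared residual of the equations. The connection between resultants and Monge--Amp\`ere integrals is known in complex dynamics \cite{BaBe}.

\section{Main results}

We first fix notation and assumptions. Index the coordinates of $z$ by the two blocks $I_x=\{1,\dots,m\}$ and $I_y=\{m+1,\dots,N\}$, and the entries of $\A$ by $\alpha\in I_x^p\times I_y^q$. Then
\[
F_\A=\sum_\alpha a_\alpha u_\alpha,\qquad
u_\alpha(z)=e_{\alpha_1}\prod_{s\ne1}z_{\alpha_s}+e_{\alpha_{p+1}}\prod_{s\ne p+1}z_{\alpha_s}.
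\]
Let $N\to\infty$ with $p,q$ fixed and $l\ge3$. For constants $c_0>0$ and $C_k$ we assume:
\begin{itemize}
\item[(A1)] $c_0\le m/n\le1/c_0$.
\item[(A2)] The entries are independent and have the same mean. Their variances satisfy $v_\alpha\ge c_0$, and $\E|a_\alpha|^k\le C_k$ for every $k$.
\item[(A3)] $\Pr(|a_\alpha-b|\le t)\le N^{1/c_0}t^{c_0}$ for all $b\in\C$ and $t>0$.
\end{itemize}
The laws may depend on $\alpha$ and $N$. Put $\V=(v_\alpha)$. Condition (A3) holds for uniformly bounded densities on $\mathbb R$ or $\C$. It holds for prescribed moduli with uniform random phases. It also holds for prescribed moduli with random signs, after adding independent uniform noise of any fixed polynomially small size.

Define
\[
M(w,\varrho)=\int_0^\infty e^{-ws-\varrho s^d}\,\rd s,\qquad \gamma=\Gamma(1+1/d)^d,
\]
so that $M(0,\gamma)=1$. For $0\le w<1$ let $\varphi(w)$ solve $M(w,\varphi(w))=1$. It decreases strictly from $\gamma$ to $0$. Let $\psi$ be its inverse, extended by $\psi(\varrho)=0$ for $\varrho\ge\gamma$, and put
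\[
\Lambda(s)=\int_0^1\big(s+\log\varphi(w)\big)^+\rd w .
\]
The function $\Lambda$ is convex and $C^1$, with $\Lambda'(s)=\psi(e^{-s})$. The inequality $e^{-x}\ge1-x$ gives $\varphi(w)\ge(1-w)w^d/d!$, so $\Lambda(s)\ge\max\{0,s-C\}$. Finally, let
\begin{equation}\label{eq:E}
\En_\V(R)=\min_{t\in(0,\infty)^N}\ \sum_{i=1}^N\Lambda\Big(\log\frac{F_\V(t)_i}{R\,t_i^d}\Big),
\qquad N_0=l\min\Big\{\frac mp,\frac nq\Big\}.
\end{equation}
The quotients $F_\V(t)_i/t_i^d$ are the sums $R_i(\V)$ and $C_j(\V)$ after a diagonal scaling. Lemma \ref{lem:var} will show that the minimum exists, and that there is a unique rotation invariant probability measure $\nu_\V$ on $\C\setminus\{0\}$ with
\begin{equation}\label{eq:nu}
\nu_\V\{\zeta:\ N^d|\zeta|^2>R\}=-\frac1{N_0}\,\frac{\rd\En_\V(R)}{\rd\log R}\qquad(R>0).
\end{equation}

\begin{thm}\label{thm:law}
Let $l\ge3$ and assume {\rm(A1)--(A3)}.
\begin{itemize}
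\item[\rm(i)] Uniformly for $\zeta$ in compact subsets of $\C\setminus\{0\}$, with $\lambda=N^{d/2}\zeta$,
\[
\E\,\Big|\,d^{1-N}\sum_k\log\Big|1-\frac{\lambda_k}{\lambda}\Big|^2-\En_\V(|\lambda|^2)\Big|=o(N).
\]
\item[\rm(ii)] For every bounded continuous function $f$ on $\C\setminus\{0\}$,
\[
\frac1{N_0d^{N-1}}\sum_kf(N^{-d/2}\lambda_k)-\int f\,\rd\nu_\V\longrightarrow0\quad\text{in probability}.
\]
\end{itemize}
In particular, the number of nonzero singular values divided by $N_0d^{N-1}$ tends to $1$ in probability.
\end{thm}

The proof takes eight lemmas. Throughout, $\lambda=N^{d/2}\zeta$ and $R=|\lambda|^2=rN^d$, with $\zeta$ in a compact subset of $\C\setminus\{0\}$. Constants $c,C>0$ may depend on this set and on the fixed parameters, but not on $N$. We write $a\asymp b$ for $cb\le a\le Cb$.

\medskip\noindent{\bf The minimization problem.}
A \emph{profile} is a family of polynomials
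\[
\sigma_i(t)=\sum_{\beta\in\{1,\dots,N\}^d}\hat v_{i\beta}\,t^\beta,\qquad t^\beta=t_{\beta_1}\cdots t_{\beta_d},\qquad 0\le\hat v_{i\beta}\le C .
\]
It is \emph{flat} if all $\hat v_{i\beta}\ge c$. The map $F_\V$ is a profile, but it is not flat. Define $\En_\sigma$ by \eqref{eq:E} with $\sigma$ in place of $F_\V$, and put
\[
\varrho_i=\frac{Rt_i^d}{\sigma_i(t)},\qquad w_i=\psi(\varrho_i),\qquad T_{ik}=\frac{t_k\,\partial_k\sigma_i(t)}{d\,\sigma_i(t)} .
\]
The matrix $T$ is stochastic. Suppose that $\sigma=F_\V$ or that $\sigma$ is flat. The Perron--Frobenius theorems of \cite{CQZ,YY} and \cite{CPZ} give a positive vector $t$ with $\sigma(t)=\lambda_0t^{[d]}$, where
$\lambda_0=\min_{t>0}\max_i\sigma_i(t)/t_i^d$. For $\sigma=F_\V$ this number is $\lambda_0(\V)$. It lies between the least and the greatest of the $\sigma_i(1,\dots,1)$, so $\lambda_0\asymp N^d$.

\begin{lem}\label{lem:var}
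Let $\sigma=F_\V$, or let $\sigma$ be flat.
\begin{itemize}
\item[\rm(i)] There is a minimizer with all $t_i\asymp1$. A vector $t$ is a minimizer if and only if $wT=w$, and all minimizers give the same $w$. The function $\En_\sigma$ is convex and differentiable in $\log R$, with derivative $-\sum_iw_i$.
\item[\rm(ii)] If $R\ge\gamma\lambda_0$, then $w=0$ and $\En_\sigma(R)=0$. Otherwise all $w_i>0$.
\item[\rm(iii)] For $\sigma=F_\V$ we have $\sum w_i\le N_0$. For $r<1$ we have $\sum w_i\ge N_0-CN/\log(1/r)$, with $C$ independent of $r$.
\end{itemize}
\end{lem}

\begin{proof}
In the variables $\log t_k$, the function $-\log\varrho_i$ is convex with gradient $d(T_{i\cdot}-e_i)$. So the objective is convex and $C^1$ jointly in $(\log t,\log R)$, and its critical points in $t$ are given by $wT=w$. Evaluating it at the midpoint of two minimizers shows that $\Lambda$ is affine between the two values of each $-\log\varrho_i$. Hence $w$ is unique. Once a minimizer exists, the assertions about $\En_\sigma$ in (i) follow.

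Let $\sigma=F_\V$, normalize $\sum t_i=N$, and let $X,Y$ be the averages of $t$ on the two blocks. Then $\sigma_i\asymp N^dX^{p-1}Y^q$ on $I_x$ and $\sigma_i\asymp N^dX^pY^{q-1}$ on $I_y$. By Jensen's inequality the objective is at least
\begin{equation}\label{eq:jensen}
m\Lambda\Big(\log\frac1r-q\log\frac XY-C\Big)+n\Lambda\Big(\log\frac1r+p\log\frac XY-C\Big).
\end{equation}
Its value at $(1,\dots,1)$ is at most $CN$. Where it is no larger than this, we have $X\asymp Y\asymp1$ and $\sigma_i\asymp N^d$, and no $t_i$ can approach $0$. So a minimizer exists. In the flat case $\sigma_i\asymp N^d$ is automatic, and we treat $\{1,\dots,N\}$ as one block.

If $R\ge\gamma\lambda_0$, the Perron vector has objective $0$ and $w=0$. Its coordinates satisfy $t_i^d=\sigma_i/\lambda_0\asymp1$. If $R<\gamma\lambda_0$, then some $\varrho_i<\gamma$, so $w\ne0$. Since $T$ is irreducible, all $w_k>0$. The equation $M(w_k,\varrho_k)=1$ then reads $t_k=M(w_k/t_k,R/\sigma_k)$. The numbers $w_k/t_k=\sum_iw_i\partial_k\sigma_i/(d\sigma_i)$ are comparable within each block, and $M(Cw,C^d\varrho)=M(w,\varrho)/C$. So the $t_k$ are comparable within each block, and $t_k\asymp1$. This proves (i) and (ii).

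Summing $wT=w$ over a block gives $q\sum_{I_x}w_i=p\sum_{I_y}w_i$. With $w_i\le1$ this yields $\sum w_i\le N_0$. In \eqref{eq:jensen} use $\Lambda(s)\ge b(s-C)$, with $b=pN_0/(lm)$ in the first term and $b=qN_0/(ln)$ in the second. We get $\En_\V(rN^d)\ge N_0\log(1/r)-CN$. Since $\En_\V(N^d)\le CN$, convexity gives (iii).
\end{proof}

\noindent{\bf A regularized resultant.}
A \emph{system} is an $N$-tuple $P$ of forms of degree $d$ on $\C^N$. We give systems the Bombieri--Weyl norm, for which $\|P(z)\|\le\|P\|$ and $\|DP(z)\|\le d\|P\|$ when $\|z\|=1$. Let $g_{i\beta}$ be independent standard complex Gaussians. Then $\g=\sum g_{i\beta}z^\beta e_i$ is the standard Gaussian system for this norm. Put
\[
h(P)=d^{1-N}\log|\operatorname{Res}P|,\qquad P_\A=\lambda z^{[d]}-F_\A,\qquad
P^\sigma=\lambda z^{[d]}+\sum\hat v_{i\beta}^{1/2}g_{i\beta}z^\beta e_i .
\]
Different random systems occurring together are independent. We use four standard facts. For (R1) and (R2) see \cite{Jou}, and for (R4) see \cite{SZ}. Fact (R3) is Jensen's formula.
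\begin{itemize}
\item[(R1)] The resultant is homogeneous of degree $d^{N-1}$ in each form, and $h(z^{[d]})=0$. For a matrix $B$, $h(BP)=h(P)+\log|\det B|$ and $h(P\circ B)=h(P)+d\log|\det B|$.
\item[(R2)] (Poisson's formula.) Suppose the forms $P_k$, $k\ne i$, have finitely many common projective zeros. Up to a term independent of $P_i$, $h(P)$ is the average of $\log|P_i|$ over unit representatives of these $d^{N-1}$ zeros.
\item[(R3)] If $Q$ is a random system whose law is invariant under $Q\mapsto e^{\mathrm i\theta}Q$ and $\E\log^+\|Q\|<\infty$, then $\E h(P+sQ)$ is convex in $\log s$, has slope in $[0,N]$, and decreases to $h(P)$ as $s\downarrow0$. The slope is at most $1$ if $Q$ has only one nonzero component.
\item[(R4)] (Poincar\'e--Lelong formula, applied one form at a time.) Let the $P_k$ be independent complex Gaussian forms, with any means and with positive variance at each $z\ne0$. Then the zeros in (R2) are almost surely finite in number. Their expected distribution is the probability measure $\fm_i=\bigwedge_{k\ne i}d^{-1}\ddc\,\E\log|P_k|^2$, where $\ddc=\frac{\mathrm i}{2\pi}\partial\bar\partial$.
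\end{itemize}
Let $\G$ be an $N\times N$ matrix of independent standard complex Gaussians. For $\kappa>0$ define
\[
W_\kappa(P)=\E\,h(P+\sqrt\kappa\,\G^{-1}\g).
\]
By (R3), $W_\kappa\ge h$, and $W_\kappa$ is nondecreasing and convex in $\log\kappa$.

\begin{lem}\label{lem:noise}
For $\eta>0$ we have $W_\kappa(P)\le\E h(P+\eta\g)+\sqrt{N\kappa}/\eta+1+\log N$. If a system $Q$ takes its values in a fixed subspace of dimension $k$, then
\begin{equation}\label{eq:rank}
|\E h(P+Q+\eta\g)-\E h(P+\eta\g)|\le k\big(C+\log(1+\|Q\|/\eta)\big).
\end{equation}
\end{lem}

\begin{proof}
Condition on $\G$, with singular values $s_j$. A unitary change of the equations turns the noise into $(\sqrt\kappa\,\g_j/s_j)_j$. By (R3), changing the size of the $j$th noise to $\eta$ lowers the expectation by at most $\log^+(\sqrt\kappa/(\eta s_j))$. With $t=\kappa/\eta^2$, the sum of these terms is at most $\frac12\log\det(\G^*\G+t)-\frac12\log\det\G^*\G$. Now
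\[
\E\det(\G^*\G+t)=N!\sum_j\binom Nj\frac{t^j}{j!}\le N!\,e^{2\sqrt{Nt}} .
\]
Also $\det\G^*\G$ is a product of independent Gamma variables of parameters $1,\dots,N$, so $\E\log\det\G^*\G\ge\log N!-1-\log N$. The first claim follows from Jensen's inequality.

For \eqref{eq:rank}, rotate so that $Q$ has only $k$ nonzero components. Apply (R2) to each, using $\E\log|b+\eta g|=\log\max\{|b|,\eta\}+O(1)$ for a standard complex Gaussian $g$.
\end{proof}

For a system $P$ write $J=DP(z)$ and $\rho=\|z\|$, and put
\[
K(z)=\|P(z)\|^2+\kappa\rho^{2d},\qquad H=(\bar\partial_a\partial_bK)_{a,b},\qquad
\rd\mu_P=(\pi d)^{-N}e^{-K}\det H\,\rd z .
\]
Here $\rd z$ is Lebesgue measure on $\C^N$. Since $H\ge J^*J+\kappa\rho^{2d-2}I$, we have
\begin{equation}\label{eq:H}
\|JH^{-1/2}\|\le1,\qquad\|H^{-1/2}\|\le\kappa^{-1/2}\rho^{1-d},\qquad\rho^{2d}\le K/\kappa .
\end{equation}

\begin{lem}\label{lem:mu}
The measure $\mu_P$ is a probability measure, under which $K$ has the Gamma law of parameter $N$. The derivative of $W_\kappa$ in the direction of a system $u$ is
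\begin{equation}\label{eq:DW}
DW_\kappa(P)[u]=\int\re(P^*u)\,\rd\mu_P .
\end{equation}
For each fixed $k$, uniformly in $P$, in $i$ and in bounded coefficients $b_j$, the norms in $L^k(\mu_P)$ satisfy
\begin{equation}\label{eq:mom}
\begin{gathered}
\|P_i\|_k\le C,\qquad\|\rho^{d-1}z_i\|_k\le C\kappa^{-1/2},\\
\Big\|\rho^{d-2}\sum b_jz_j^2\Big\|_k\le C\kappa^{-1/2},\qquad
\Big\|\rho^{d-1}\sum b_jz_jP_j\Big\|_k\le C(N/\kappa)^{1/2}.
\end{gathered}
\end{equation}
\end{lem}

\begin{proof}
Let $\Omega=d^{-1}\ddc\log K$, a K\"ahler form of volume one on projective space. We have
$(\ddc K)^N=NK^N(\ddc\log K)^{N-1}\wedge\rd\log K\wedge\rd^c\log K$.
So under $\mu_P$ the point $[z]$ has law $\Omega^{N-1}$, and $K$ is an independent Gamma variable of parameter $N$.

By (R1), $W_\kappa(P)=\E h(\G P+\sqrt\kappa\,\g)-\E\log|\det\G|$. The components of $\G P+\sqrt\kappa\,\g$ are independent centred Gaussian forms of variance $K$. Replace them one at a time by those belonging to another system $P'$. By (R2) and (R4),
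\[
W_\kappa(P')-W_\kappa(P)=\frac12\sum_{j=0}^{N-1}\int\log\frac{K'}K\ \Omega^j\wedge\Omega'^{\,N-1-j}.
\]
Thus the derivative is $N\int\re(P^*u)K^{-1}\Omega^{N-1}$, which is \eqref{eq:DW}.

Let $f$ be smooth on $\C^N\setminus\{0\}$ and positively homogeneous of positive degree. Suppose that $f(e^{\mathrm i\theta}z)=e^{\mathrm ij\theta}f(z)$ with $j\ge1$. Write $\Delta_H=\sum(H^{-1})_{ab}\partial_a\bar\partial_b$ and $|\partial f|_H=\|(\partial f)H^{-1/2}\|$. Euler's identity gives $H^{-1}\bar\partial K=z/d$. The cofactor matrix of $H$ is divergence free, so integration by parts gives
\[
\int|\partial f|_H^2\,\rd\mu_P=\int\bar f\Big(\frac{z\cdot\partial f}d-\Delta_Hf\Big)\rd\mu_P,\qquad
\int|\partial\bar f|_H^2\,\rd\mu_P=\int\bar f\Big(\frac{\bar z\cdot\bar\partial f}d-\Delta_Hf\Big)\rd\mu_P .
\]
By homogeneity there is no boundary term at $0$. Subtracting, we get $(j/d)\|f\|_2^2\le\int|\partial f|_H^2\,\rd\mu_P$. Applying this to $f^k$ and using H\"older's inequality gives
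$\|f\|_{2k}\le\sqrt{kd}\,\big\||\partial f|_H\big\|_{2k}$.
By \eqref{eq:H}, the four functions in \eqref{eq:mom} have $|\partial f|_H$ at most $1$, $C\kappa^{-1/2}$, $C\kappa^{-1/2}$ and $C(K/\kappa)^{1/2}$, respectively.
\end{proof}

\noindent{\bf Comparison with independent Gaussian equations.}
Every entry of $\A$ occurs in two equations of $P_\A$, whereas the equations of $P^\sigma$ are independent. The next lemma shows that this dependence does not affect $W_\kappa$ to leading order. The \emph{cut distance} of two profiles is $N^{-l}$ times the largest modulus of a sum of $\hat v-\hat v'$ over a product of $l$ index sets.

\begin{lem}\label{lem:comp}
\begin{itemize}
\item[\rm(i)] Let $N^{0.9}\le\kappa\le N$ and $\sigma=F_\V$. Then $\E W_\kappa(P_\A)=\E W_\kappa(P^\sigma)+O(N^{0.9})$ and $\operatorname{Var}W_\kappa(P_\A)=o(N^2)$.
\item[\rm(ii)] Fix $\kappa/N\in(0,1]$ and $\delta>0$. There is $\varepsilon>0$ such that, for large $N$, any two profiles at cut distance at most $\varepsilon$ satisfy $|\E W_\kappa(P^\sigma)-\E W_\kappa(P^{\sigma'})|\le\delta N$.
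\end{itemize}
\end{lem}

\begin{proof}
Write $W=W_\kappa$. Let $u$ run either over the $u_\alpha$ or over the $z^\beta e_i$, and put
\[
\xi_u=P^*u,\qquad\vartheta_u=\tr(Du\,H^{-1}J^*),\qquad\epsilon_u=\kappa^{-1/2}\rho^{1-d}\|Du\|_{\rm tr},
\]
where $\|\cdot\|_{\rm tr}$ is the trace norm. In this proof $\|u\|$ means $\|u(z)\|$. By \eqref{eq:H}, $|\vartheta_u|\le\epsilon_u\le C\kappa^{-1/2}$. Summing the squared moduli of the monomials gives
\begin{equation}\label{eq:sums}
\begin{gathered}
\sum\|u\|^2\le CN\rho^{2d},\qquad\sum|\xi_u|^2\le CK\rho^{2d},\qquad\sum\epsilon_u^2\le CN^2/\kappa,\\
\sum|\vartheta_u|^2\le C\rho^{2d-2}\|H^{-1}J^*\|_F^2\le CN/\kappa .
\end{gathered}
\end{equation}

\emph{Step 1: second derivatives.} In the direction $bu$, $b\in\C$, the logarithmic derivative of the density of $\mu_P$ is $2\re(b\vartheta_u-b\xi_u)$. So \eqref{eq:DW} gives
\[
D^2W[bu,bu]=\int\Big(|b|^2\big(\|u\|^2-|\xi_u|^2\big)-\re(b^2\xi_u^2)+2\re(b\xi_u)\re(b\vartheta_u)\Big)\rd\mu_P .
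\]
Let $\sum b_uu$ be the centred random part of $P^\sigma$, or that of $P_\A$ with $\sigma=F_\V$. Write $|z|^2=(|z_k|^2)_k$. We claim that, for every fixed $P$,
\begin{equation}\label{eq:heat}
\sum_u\E\,D^2W[b_uu,b_uu]=\int\sum_i\sigma_i(|z|^2)\big(1-|P_i|^2\big)\rd\mu_P+O(N^{1.6}/\kappa).
\end{equation}
The terms containing $\vartheta_u$ contribute $O(N^{3/2}/\kappa)$, by \eqref{eq:sums} and Cauchy--Schwarz. For $P^\sigma$ the other terms give exactly the integral. For $P_\A$ two further sums appear.

The first comes from the cross terms in $|\xi_{u_\alpha}|^2$:
\[
\sum_\alpha v_\alpha\,\overline{z_{\alpha_1}P_{\alpha_1}}\ z_{\alpha_{p+1}}P_{\alpha_{p+1}}\prod_{s\ne1,p+1}|z_{\alpha_s}|^2 .
\]
Summing first over $\alpha_{p+1}$ bounds it by $K^{1/2}\rho^d\max|\rho^{d-1}\sum b_jz_jP_j|$. The maximum is over at most $N^l$ fixed vectors $(b_j)$ with bounded coordinates.

The second is $\sum_\alpha(\E b_{u_\alpha}^2)\xi_{u_\alpha}^2$. Since $l\ge3$, there is a position $s\notin\{1,p+1\}$, and $\xi_{u_\alpha}^2$ depends on $\alpha_s$ only through a factor $z_{\alpha_s}^2$. Summing first over $\alpha_s$ gives the bound $CK\rho^d\max|\rho^{d-2}\sum b_jz_j^2|$.

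By \eqref{eq:mom} with large $k$, taking these maxima costs at most a factor $CN^{0.1}$ in $L^2(\mu_P)$. Both integrals are therefore $O(N^{1.6}/\kappa)$, which proves \eqref{eq:heat}.

\emph{Step 2: third derivatives.} Fix $u=u_\alpha$, and regard $f_\alpha(b)=W(P+bu)$ as a function on $\mathbb R^2$. In a unit direction, $\xi_u$ has derivative at most $\|u\|^2$ and $\vartheta_u$ has derivative at most $3\epsilon_u^2$. Put $Y_u=\|u\|^2+|\xi_u|^2+\epsilon_u^2$. With all quantities taken at $P'=P+bu$,
\[
|Df_\alpha(b)|^2\le\int Y_u\,\rd\mu_{P'},\qquad|D^2f_\alpha(b)|\le C\int Y_u\,\rd\mu_{P'},\qquad
|D^3f_\alpha(b)|\le C\int(|\xi_u|+\epsilon_u)Y_u\,\rd\mu_{P'} .
\]
By \eqref{eq:mom}, $\|u\|$ and $\xi_u$ have norm $O(\kappa^{-1/2})$ in each $L^k(\mu_{P'})$. So these derivatives are bounded. Moreover, the set where $|\xi_u|+\|u\|>N^{-1/4}$ contributes less than any power of $1/N$.

Suppose $|b|\le N^{1/4}$. Off that set, the values of $K$ for $P$ and $P'$ differ by at most $3$. The values of $\log\det H$ differ by at most $C|b|\kappa^{-1/2}\le C$. There we thus have $\mu_{P'}\le C\mu_P$, and $Y_u$ at $P'$ is at most a constant times $Y_u$ at $P$. Put $B_\alpha(P)=C\int Y_u\,\rd\mu_P+CN^{-l}$. Using \eqref{eq:sums}, we obtain for $|b|\le N^{1/4}$
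\begin{equation}\label{eq:third}
|Df_\alpha(b)|^2\le B_\alpha(P),\qquad|D^3f_\alpha(b)|\le N^{-1/4}B_\alpha(P),\qquad\sum_\alpha B_\alpha(P)\le CN^2/\kappa .
\end{equation}

\emph{Step 3: proof of {\rm(i)}.} The system $F_{\E\A}$ takes its values in a plane. Given $\G$, the noise in $W$ contains an independent summand $\sqrt\kappa\,\|\G\|^{-1}\g$. By \eqref{eq:rank}, removing the mean changes $W$ by $O(\log N)$. So we may assume $\E\A=0$.

By (A2), $\E\max_\alpha(1+|a_\alpha|^3)\le CN^{0.05}$, and entries exceeding $N^{1/4}/2$ contribute less than any power of $1/N$ below. The Efron--Stein inequality and \eqref{eq:third} give $\operatorname{Var}W(P_\A)\le CN^{2.05}/\kappa$.

Let $U$ and $U'$ be the random parts of $P_\A$ and $P^\sigma$, and put $P_t=\lambda z^{[d]}+\sqrt t\,U+\sqrt{1-t}\,U'$. Compute the derivative of $\E W(P_t)$ by Taylor's formula in each $a_\alpha$ and by Gaussian integration by parts in $U'$. It is half the expected difference of the two sums \eqref{eq:heat} at $P_t$, with an error at most
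\[
C\sum_\alpha\E\Big[(1+|a_\alpha|^3)\sup_{|b|\le|a_\alpha|}|D^3f_\alpha(b)|\Big]\le CN^{1.8}/\kappa .
\]
Here $f_\alpha$ is based at $P_t$. The two integrals in \eqref{eq:heat} cancel, and (i) follows.

\emph{Step 4: proof of {\rm(ii)}.} Interpolate in the same way between $P^\sigma$ and $P^{\sigma'}$. By \eqref{eq:heat}, it suffices to bound the integral of $\sum_i(\sigma_i-\sigma_i')(|z|^2)(1-|P_i|^2)$. The set $\rho\le s$ contributes at most $CNs^{2d}$.

For real vectors $f^1,\dots,f^l$ whose coordinates have mean square at most one, truncation at height $\varepsilon^{-1/(l+1)}$ gives
\begin{equation}\label{eq:cut}
|\langle\hat v-\hat v',f^1\otimes\dots\otimes f^l\rangle|\le C\varepsilon^{1/(l+1)}N^l .
\end{equation}
On the set $\rho>s$, the variables $1-|P_i|^2$ and $N|z_k|^2$ have bounded moments by \eqref{eq:mom}. So this set contributes at most $C(s,\kappa/N)\varepsilon^{1/(l+1)}N$. Choose first $s$ and then $\varepsilon$.
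\end{proof}

\noindent{\bf The Gaussian model.}
Suppose that $\sigma_k=\sigma_k(|z|^2)$ is positive for $z\ne0$. Put
\[
\tau_k=\log\big(R|z_k|^{2d}/\sigma_k\big),\qquad\omega_k=\exp(-e^{\tau_k}).
\]
Averaging over the phase of the noise gives $\E\log|P^\sigma_k|^2=\log\sigma_k+\E\max\{\tau_k,\log|g|^2\}$. Off the coordinate hyperplanes, which carry no mass, it follows that
\begin{equation}\label{eq:curv}
\ddc\,\E\log|P^\sigma_k|^2=\omega_k\big(\ddc\log\sigma_k+e^{\tau_k}\,\rd\tau_k\wedge\rd^c\tau_k\big).
\end{equation}
By (R2) and (R4), the derivative under a smooth change of $\sigma$ and $R$ is
\begin{equation}\label{eq:vary}
\big(2\E h(P^\sigma)-N\log R\big)'=\sum_i\int(\log\sigma_i-\log R)'\,\omega_i\,\rd\fm_i .
\end{equation}
The measure $\fm^R=\sum_i\omega_i\fm_i$ has mass at most $N$. In \eqref{eq:curv} both forms in the bracket are nonnegative. The first is independent of $R$ and the second is proportional to $R$. Hence $\fm^R\le2^N(\prod\omega_k)^{1/2}\fm^{R/2}$, and so
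\begin{equation}\label{eq:tail}
\fm^R\Big\{\sum_ke^{\tau_k}\ge sN\Big\}\le N2^Ne^{-sN/2}.
\end{equation}

\begin{lem}\label{lem:gauss}
Let $\sigma=F_\V$, or let $\sigma$ be flat. For $\eta\le c$ and $\kappa\le cN$,
\[
0\le\E h(P^\sigma+\eta\g)-\E h(P^\sigma)\le CN\eta,\qquad
0\le\E W_\kappa(P^\sigma)-\E h(P^\sigma)\le CN(\kappa/N)^{1/4}+C\log N .
\]
\end{lem}

\begin{proof}
The system $P^\sigma+\eta\g$ has profile $\tilde\sigma_i=\sigma_i+\eta^2(\sum t_k)^d$. Take $\|z\|=1$. By \eqref{eq:vary}, the derivative of $\E h(P^\sigma+\eta\g)$ in $\log\eta$ is $\sum_i\int(\eta^2/\tilde\sigma_i)\,\omega_i\,\rd\fm_i$. For flat $\sigma$ this is at most $CN\eta^2$.

Let $\sigma=F_\V$ and $\delta=\eta^{1/d}$. Where $\|x\|^2,\|y\|^2\ge\delta$ we have $\sigma_i\ge c\eta$, so this region contributes at most $CN\eta$. Where $\|y\|^2<\delta$, we have $\tilde\sigma_i\le C\delta$ for $i\in I_x$ and $\sum_{I_x}|z_i|^{2d}\ge cN^{1-d}$. There $\sum e^{\tau_k}\ge cN/\delta$, and by \eqref{eq:tail} the contribution is at most $N\eta$ for small $\eta$. The region $\|x\|^2<\delta$ is treated in the same way. Integration in $\log\eta$ proves the first claim. The second follows from Lemma \ref{lem:noise} with $\eta=(\kappa/N)^{1/4}$.
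\end{proof}

\begin{lem}\label{lem:block}
Partition $\{1,\dots,N\}$ into a bounded number $L$ of classes, each of size at least $cN$. Let $\sigma$ be flat, with $\hat v_{i\beta}$ depending only on the classes of its indices. Then
\begin{equation}\label{eq:limit}
2\E h(P^\sigma)=N\log R+\En_\sigma(R)+o(N).
\end{equation}
\end{lem}

\begin{proof}
Denote the classes by $A,B$ and their sizes by $n_A,n_B$. Passing to a subsequence, we may assume that $L$ is fixed and that the ratios $n_A/N$ and the values of $\hat v$ converge.

\emph{Step 1: reduction to a derivative.} We have $\sum e^{\tau_k}\ge crN$ everywhere, with $c$ independent of $r$. Also $2\E h(P^\sigma)-N\log R\to0$ as $R\to\infty$, by (R3). So \eqref{eq:vary}, \eqref{eq:tail} and Lemma \ref{lem:var}(ii) prove \eqref{eq:limit} when $r$ exceeds a large constant.

Mark one index $k$ in each class, and delete $\lambda z_k^d$ from its equation. By \eqref{eq:rank} this changes $\E h$ by $O(\log N)$. Formulas \eqref{eq:curv} and \eqref{eq:vary} remain valid, with $\omega_k=1$ and $e^{\tau_k}=0$ for marked $k$. Both $2\E h-N\log R$ and $\En_\sigma$ are $N$-Lipschitz in $\log R$. So it suffices to show, for the modified system and each fixed $r$, that
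\begin{equation}\label{eq:goal}
\sum_i\int\omega_i\,\rd\fm_i=\sum_iw_i+o(N).
\end{equation}

\emph{Step 2: the density.} Put $X_A=\sum_{k\in A}|z_k|^2$, normalized by $\sum X_A=N$. For $k\in A$ put
\[
t_A=X_A/n_A,\qquad\pi_k=|z_k|^2/X_A,\qquad s_k=n_A\pi_k .
\]
Regard $t$ as a vector that is constant on classes. Then $\sigma_k(|z|^2)=\sigma_k(t)$, and $e^{\tau_k}=\varrho_As_k^d$ for unmarked $k\in A$. Write $T_{AB}=\sum_{k\in B}T_{ik}$ for $i\in A$.

The potentials depend only on $(\log|z_k|^2)_k$. On $\mathbb R^N/\mathbb R(1,\dots,1)$, the density of $\fm_i$ is therefore the mixed discriminant of their real Hessians divided by $d$. Here the mixed discriminant of quadratic forms $Q_k$ is the coefficient of $\prod b_k$ in $\det\sum b_kQ_k$. It is multilinear, and monotone on nonnegative forms. Lebesgue measure on this quotient is $\prod_k\pi_k^{-1}\,\rd\pi\,\rd\log X$. Here $\rd\pi$ is the product of the coordinate measures on the $L$ simplices, and $\log X$ is taken modulo constants.

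Describe a tangent vector by the increments $\theta_k$ of $\log\pi_k$ and $\delta_A$ of $\log X_A$, with one $\delta_A$ set to zero. They satisfy the $L$ constraints $\sum_{k\in A}\pi_k\theta_k=0$. By \eqref{eq:curv}, the $k$th Hessian divided by $d$ is $\omega_k(Q_A+de^{\tau_k}\ell_k^2)$ for $k\in A$, where
\begin{equation}\label{eq:Q}
0\le Q_A\le\sum_BT_{AB}\sum_{j\in B}\pi_j\theta_j^2+C\sum_B\delta_B^2,\qquad
\ell_k=\theta_k+\delta_A-\sum_BT_{AB}\delta_B .
\end{equation}
Let $I$ be a set containing the marked indices, and let $k_B=|I\cap B|$. Let $D_{A,I}$ be the mixed discriminant of the $\ell_k^2$, $k\notin I$, and of $k_B$ copies of each $Q_B$, with one copy of $Q_A$ omitted. Let $\fm_{A,I}$ be the measure with density $D_{A,I}\prod_k\omega_k\prod_{k\notin I}(de^{\tau_k})$. Multilinearity gives
\[
\omega_i\fm_i=\sum_{I\ni i}\fm_{A,I}\qquad(i\in A).
\]
Taking $i$ marked shows that $(\fm_{A,I})_I$ is a probability law for $(I,t,\pi)$. Summing over $i\in A$ shows that $\sum_{i\in A}\int\omega_i\,\rd\fm_i$ is the expectation of $k_A$ under this law.

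\emph{Step 3: an upper bound for this law.} Insert the upper bounds \eqref{eq:Q} and expand by the Cauchy--Binet formula. Each of the $|I|-1$ forms $Q$ picks one coordinate $\theta_j$ or $\delta_B$, with its weight. The product of the weights is multiplied by a squared determinant in the variables $(\theta,\delta)$. Its rows are the picked coordinates, the $\ell_k$ with $k\notin I$, and the $L$ constraints.

If $j\in I$ and $\theta_j$ is not picked, its column has the single nonzero entry $\pi_j$, in a constraint row. So in a nonzero term there are at most $L$ such $j$, the picks are distinct, and fewer than $L$ picks lie outside $\{\theta_j:j\in I\}$. Expand along the $\delta$ columns and use Hadamard's inequality. The determinant is at most $N^C$ times the product of these $\pi_j$. It follows that
\[
D_{A,I}\le N^C\prod_{j\in I}\pi_j\ \prod_Bk_B!\ \cdot\mathsf p(k,t).
\]
Here $\mathsf p(k,t)$ is the probability of the following event. Start $k_B$ particles in each class $B$, and let them jump once, independently, according to $(T_{AB})$. The event is that every class $B$ receives between $k_B-L$ and $k_B+L$ particles.

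Sum over the sets $I$ with given sizes and integrate over $\pi$. The law of $(k,t)$ then has density at most $N^C\mathsf p(k,t)\prod_BZ_B$ with respect to $\rd\log X$. Dropping the subscript $B$ from $n_B,k_B,\varrho_B$,
\[
Z_B=\binom{n-1}{k-1}\,k!\,n^{1-k}\int_{s_2+\dots+s_n\le n}\ \prod_{j=2}^ne^{-\varrho s_j^d}\prod_{j>k}\big(d\varrho s_j^{d-1}\big)\,\rd s_2\cdots\rd s_n ,
\]
where all $s_j\ge0$. Put $u=k/n$. By Stirling's formula, $k!\,n^{1-k}\le N^Cu^{k-1}e^{-un}$. The function $(u+d\varrho s^{d-1})e^{-us-\varrho s^d}$ is a probability density on $(0,\infty)$ with mean $M(u,\varrho)$. Let $\Sigma$ be the sum of $n-1$ independent variables with this density. Expanding the product of their densities gives
\begin{equation}\label{eq:Z}
Z_B\le N^C\,\E\big[e^{-u(n-\Sigma)};\ \Sigma\le n\big].
\end{equation}

\emph{Step 4: concentration.} Suppose first that the smallest $t_B$ is small. We have $T_{AB}\le Ct_B$ and $\varrho_B\le Ct_B$. Hence $\mathsf p\le C^Nt_B^{k_B-L}$, and the integral defining $Z_B$ gives $Z_B\le C^Nt_B^{n_B-k_B}$. The other factors are at most $N^C$ by \eqref{eq:Z}. So the density is at most $C^Nt_B^{n_B-L}$. For a small constant $c_1$, the region $\min t_B<c_1$ thus has exponentially small probability.

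On the remaining compact region fix $\varepsilon>0$. If $u\le\psi(\varrho)-\varepsilon$, then $M(u,\varrho)\ge1+c$. If $u\ge\psi(\varrho)+\varepsilon$, then $M(u,\varrho)\le1-c$ and $u\ge\varepsilon$. In both cases \eqref{eq:Z} is exponentially small by Chernoff's bound. Likewise $\mathsf p$ is exponentially small unless $|\sum_Ak_AT_{AB}-k_B|\le\varepsilon N$ for all $B$. Hence, with probability $1-o(1)$, the numbers $u_B=k_B/n_B$ satisfy, up to $\varepsilon$,
\[
u_B=\psi(\varrho_B),\qquad\sum_A\frac{n_A}N\,u_AT_{AB}=\frac{n_B}N\,u_B .
\]
In the limit these are the first-order conditions for minimizing $\sum_B(n_B/N)\Lambda(-\log\varrho_B)$. As in Lemma \ref{lem:var}, they determine a unique vector $u^*$. By compactness, $k_A/n_A\to u_A^*$ in probability.

Finally, averaging $\log t$ within classes turns the minimizer of Lemma \ref{lem:var} into one that is constant on classes, still with $t\asymp1$. It satisfies the same equations, so $w_i\to u_A^*$ for $i\in A$. This proves \eqref{eq:goal}.
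\end{proof}

\begin{lem}\label{lem:general}
Formula \eqref{eq:limit} holds for every flat profile, and for $\sigma=F_\V$.
\end{lem}

\begin{proof}
Let $\sigma$ be flat and $\varepsilon>0$. The weak regularity lemma for arrays \cite{FK} gives a partition into at most $L(\varepsilon)$ classes whose block averages are within cut distance $\varepsilon$ of $\hat v$. Merge the classes smaller than $\varepsilon N/L$ into the largest class, keeping the values of the latter. We obtain a profile $\sigma'$ within cut distance $C\varepsilon$, with the same upper and lower bounds as $\sigma$, to which Lemma \ref{lem:block} applies.

For $t\asymp1$, \eqref{eq:cut} gives $\sum_i|\sigma_i(t)-\sigma'_i(t)|\le C\varepsilon^{1/(l+1)}N^l$. Since $\Lambda$ is $1$-Lipschitz, Lemma \ref{lem:var}(i) gives $|\En_\sigma-\En_{\sigma'}|\le C\varepsilon^{1/(l+1)}N$. By Lemmas \ref{lem:gauss} and \ref{lem:comp}(ii), $|\E h(P^\sigma)-\E h(P^{\sigma'})|/N$ is arbitrarily small for large $N$ if first $\kappa/N$ and then $\varepsilon$ are chosen small. This proves the flat case.

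For $\sigma=F_\V$ and fixed $\eta>0$, apply the flat case to $\tilde\sigma=\sigma+\eta^2(\sum t_k)^d$. Lemma \ref{lem:var}(i) gives $0\le\En_{\tilde\sigma}-\En_\V\le C\eta^2N$. Now use Lemma \ref{lem:gauss} and let $\eta\to0$.
\end{proof}

\noindent{\bf Removing the regularization.}
The next lemma plays the role of the least singular value estimate in the circular law. It is the only place where (A3) is used.

\begin{lem}\label{lem:small}
There is a constant $C'$ such that $\E h(P_\A+N^{-C'}\g)\le\E h(P_\A)+C$ for large $N$.
\end{lem}

\begin{proof}
Fix $\A$ and put $\Theta=N^d+\|\A\|_F$, so that $\|P_\A\|\le C\Theta$. Let $r_0=1/(2l)$ and $\|Q-P_\A\|\le r_0$. Suppose that $Q(z)=0$ and $b^{\rm T}DQ(z)=0$ for unit vectors $z,b$. We claim that
\begin{equation}\label{eq:trans}
\sum_\alpha|b^{\rm T}u_\alpha(z)|^2\ge c\,\Theta^{-2l-2}.
\end{equation}
For large $N$, $\|\lambda f^{[d]}\|\ge2^d\|f\|^d$ for every $f\in\C^N$. If $\|x\|\ge1/2$, then $1\le\|\lambda x^{[d]}\|\le\Theta\|y\|+r_0$. The same holds with $x$ and $y$ exchanged. Hence $\|x\|,\|y\|\ge1/(2\Theta)$.

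Put $b_0=(x,-y)$. The identity $b_0^{\rm T}P_\A(z)=\lambda(\sum x_i^l-\sum y_j^l)$ holds for all $z$. Differentiating it gives $\|b_0^{\rm T}DQ(z)\|\ge l-r_0-dr_0\ge1$. For any $s\in\C$ it follows that $|s|\le C\Theta\|b-sb_0\|$. Since also $1\le|s|+\|b-sb_0\|$, we get $\|b-sb_0\|\ge c/\Theta$.

Write $b=(sx+b_1,s'y+b_2)$ with $b_1\perp x$ and $b_2\perp y$. The tensor $(b^{\rm T}u_\alpha(z))_\alpha$ is the orthogonal sum
\[
(s+s')\,x^{\otimes p}\otimes y^{\otimes q}+b_1\otimes x^{\otimes(p-1)}\otimes y^{\otimes q}+x^{\otimes p}\otimes b_2\otimes y^{\otimes(q-1)}.
\]
Its norm is at least $\|x\|^p\|y\|^q\|b-sb_0\|$, which proves \eqref{eq:trans}.

On the space of systems let $\Delta=\sum\partial\bar\partial$, summed over an orthonormal basis, and let $\Delta'=\sum_\alpha\partial_{u_\alpha}\bar\partial_{u_\alpha}$. By the Poincar\'e--Lelong formula, $\Delta h$ is a multiple of surface measure on $\{\operatorname{Res}=0\}$. This hypersurface is the projection of the manifold $\{(Q,[z]):Q(z)=0\}$. So at a generic point its tangent space is the kernel of a functional $u\mapsto b^{\rm T}u(z)$ with $b,z$ as above. This functional has norm one. By \eqref{eq:trans}, $\Delta h\le C\Theta^{2l+2}\Delta'h$ on the ball of radius $r_0$ about $P_\A$.

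Let $\theta\le r_0/4$, and let $h_\theta(Q)$ be the mean of $h(Q+F_{\mathcal B})$ over the complex tensors with $\|\mathcal B\|_F\le\theta$. Then $h_\theta\ge h$. By (R3) the spherical means in $\mathcal B$ have slope at most $N$ in the logarithm of the radius. The divergence theorem therefore gives $\Delta'h_\theta\le CN^{l+1}\theta^{-2}$. Hence
\[
\Delta h_\theta\le C\Theta^{2l+2}N^{l+1}\theta^{-2}
\]
on the ball of radius $r_0/2$ about $P_\A$. So the mean of $h_\theta$ on the sphere of radius $s_0=\theta\Theta^{-2l-2}$ is at most $h_\theta(P_\A)+C$. On larger spheres we use (R3), and obtain
\begin{equation}\label{eq:sm1}
\E_\g h(P_\A+\eta\g)\le\E_\g h_\theta(P_\A+\eta\g)\le h_\theta(P_\A)+C+N\eta\,\E\|\g\|/s_0 .
\end{equation}

Given the moduli of the entries of $\mathcal B$, their phases are independent and uniform. Remove these entries one at a time. The resultant is a polynomial of degree at most $Nd^{N-1}$ in $a_\alpha$. Factoring it and using Jensen's formula and (A3), we find
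\begin{equation}\label{eq:sm2}
\E h_\theta(P_\A)\le\E h(P_\A)+N\sum_\alpha\sup_{s\in\C}\E\log^+\frac\theta{|a_\alpha-s|}\le\E h(P_\A)+N^C\theta^{c_0}.
\end{equation}
Choose $\theta$ to be a negative power of $N$ for which the last term is at most $1$. Since $\E\|\g\|$ and $\E\Theta^{2l+2}$ are at most $N^C$, \eqref{eq:sm1} and \eqref{eq:sm2} give the result for large $C'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}]
Let $\sigma=F_\V$, $h_0=\E h(P^\sigma)$ and $\kappa_1=N^{0.9}$. By Lemmas \ref{lem:comp}(i) and \ref{lem:gauss},
\[
\E W_\kappa(P_\A)=h_0+O(N^{0.975})\qquad\text{for }\kappa=\kappa_1\text{ and }\kappa=e\kappa_1 .
\]
Put $\kappa_2=N^{-2C'-1}$. Convexity in $\log\kappa$ gives $\E W_{\kappa_2}(P_\A)\ge h_0-CN^{0.975}\log N$. Lemmas \ref{lem:noise} and \ref{lem:small} give $\E W_{\kappa_2}(P_\A)\le\E h(P_\A)+C\log N$. So the nonnegative variable $W_{\kappa_1}(P_\A)-h(P_\A)$ has expectation $o(N)$. With the variance bound in Lemma \ref{lem:comp}(i), this yields $\E|h(P_\A)-h_0|=o(N)$. Since
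\[
2h(P_\A)-N\log R=d^{1-N}\sum_k\log|1-\lambda_k/\lambda|^2,
\]
part (i) follows from Lemma \ref{lem:general}.

By \eqref{eq:nu} and rotation invariance, $\En_\V(N^d|\zeta|^2)=N_0\int\log|1-\zeta'/\zeta|^2\,\rd\nu_\V(\zeta')$. Integrating (i) against the Laplacian of $f$ proves (ii) for smooth $f$ with compact support in $\C\setminus\{0\}$. By Lemma \ref{lem:var}, the probability measures $\nu_\V$ are uniformly tight in $\C\setminus\{0\}$. So (ii) follows in general once we know that there are never more than $N_0d^{N-1}$ nonzero singular values.

Let $F$ and $G$ be tuples of forms of bidegrees $(p-1,q)$ and $(p,q-1)$. Substituting $x\to sx$ in (R1) shows that $\operatorname{Res}(\lambda x^{[d]}-F,\lambda y^{[d]}-G)$ is invariant under $(F,G)\to(s^{-q}F,s^pG)$. So the degrees $e,e'$ of any of its monomials in the coefficients of $F$ and $G$ satisfy $qe=pe'$. Also $e\le md^{N-1}$ and $e'\le nd^{N-1}$. Hence $e+e'\le N_0d^{N-1}$, and $\lambda=0$ is a root of multiplicity at least $(N-N_0)d^{N-1}$.
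\end{proof}

We can now identify the region occupied by the singular values.

\begin{thm}\label{thm:disc}
Let $l\ge3$, assume {\rm(A1)--(A3)}, and put
\[
r_\V=\Gamma\Big(\frac l{l-1}\Big)^{(l-1)/2}\sqrt{\lambda_0(\V)} .
\]
\begin{itemize}
\item[\rm(i)] For every $\varepsilon>0$, the proportion of nonzero singular values with $|\lambda_k|>(1+\varepsilon)r_\V$ tends to zero in probability.
\item[\rm(ii)] For every nonempty open subset $U$ of the unit disc there is $c>0$ such that, with probability tending to one, a proportion at least $c$ of the nonzero singular values lies in $r_\V U$.
\end{itemize}
\end{thm}

\begin{proof}
We have $r_\V^2=\gamma\lambda_0(\V)\asymp N^d$, and we may assume that $r_\V^2/N^d$ converges. Part (i) follows from Theorem \ref{thm:law} and Lemma \ref{lem:var}(ii).

For (ii), fix $\varepsilon>0$ and let $cN^d\le R\le r_\V^2$. By rotation invariance it suffices to bound $\nu_\V\{e^{-\varepsilon}R<N^d|\zeta|^2\le R\}$ below by a positive constant. Take the minimizer $t\asymp1$ for $R$, or the Perron vector if $R=r_\V^2$. Then $c\le\varrho_i\le\gamma$. Since $\Lambda'$ is strictly increasing on $[-\log\gamma,\infty)$, the points $s_i=-\log\varrho_i$ satisfy
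\[
\Lambda(s_i+\delta)\ge\Lambda(s_i)+w_i\delta+c(\delta-\varepsilon/2)^+\qquad(\delta\in\mathbb R).
\]
Let $s_i+\delta_i$ be the values of $-\log\varrho_i$ at a minimizer for $e^{-\varepsilon}R$. By convexity of $-\log\varrho_i$, every vector $b\ge0$ with $bT=b$ satisfies $\sum b_i\delta_i\ge\varepsilon\sum b_i$.

Apply this to $w$, and to the stationary probability vector of $T$. The entries of the latter are at most $\max T_{ik}\le C/N$. We get $\sum w_i\delta_i\ge\varepsilon\sum w_i$ and $\sum(\delta_i-\varepsilon/2)^+\ge cN$. Thus
\[
\En_\V(e^{-\varepsilon}R)-\En_\V(R)-\varepsilon\sum w_i\ge cN .
\]
By \eqref{eq:nu}, the left side is at most $\varepsilon N_0$ times the measure of the annulus.
\end{proof}

\begin{remark}
Let $\A$ be real and $m=n$, and compare with Theorem \ref{thm:sang}. The radius $\Phi^S(\A)$ is at least $\lambda_0(|\A|)$, which is at least the smallest of the sums $R_i(\A),C_j(\A)$ \cite{YY}. By (A2) and Chebyshev's inequality it exceeds $cn^{l-1}$ with probability tending to one. On the other hand, Theorem \ref{thm:sang} applied to $\V$ gives
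\[
r_\V\le\sqrt{\gamma\,\Phi^S(\V)}=O(n^{(l-1)/2}).
\]
More generally, every upper or lower bound for the largest singular value of a nonnegative rectangular tensor gives a bound for $r_\V$.
\end{remark}

\begin{remark}
Since $\nu_\V$ is rotation invariant, the H-singular values form a vanishing proportion of the nonzero singular values, even when $\A$ is real. For a real matrix all singular values are real. So the assumption $l\ge3$ cannot be dropped.
\end{remark}

For equal variances the minimization can be solved. The result is a counterpart of the Marchenko--Pastur law.

\begin{cor}\label{cor:iid}
Let $l\ge3$ and assume {\rm(A1)--(A3)}, with all $v_\alpha=v$ and $pn/(qm)\to\tau$. Then the empirical distribution of the numbers $\lambda_k\big/\big(\sqrt v\,(m^pn^q)^{d/(2l)}\big)$ converges weakly in probability to the law of
\[
e^{\mathrm i\theta}\Big[\varphi\big(\min\{1,\tau\}\,U\big)^p\,\varphi\big(\min\{1,1/\tau\}\,U\big)^q\Big]^{1/(2l)},
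\]
where $\theta$ and $U$ are independent and uniform on $[0,2\pi]$ and $[0,1]$.
\end{cor}

\begin{proof}
By convexity there is a minimizer that is constant on $I_x$ and on $I_y$. For such vectors $\varrho_x^p\varrho_y^q=(R/\lambda_0)^l$, where $\lambda_0=\lambda_0(\V)=v(m^pn^q)^{d/l}$. Let $U$ be the mass in \eqref{eq:nu}. Then $mw_x+nw_y=N_0U$ and $qmw_x=pnw_y$, so $w_x=pN_0U/(lm)$ and $w_y=qN_0U/(ln)$. For $R<\gamma\lambda_0$ we have $\varrho_x=\varphi(w_x)$ and $\varrho_y=\varphi(w_y)$. Now apply Theorem \ref{thm:law}.
\end{proof}

\begin{example}
Let $p=q=2$ and $m=n$, and let the entries be independent and uniform on $[0,1]$. With probability tending to one, all $R_i(\A)$ and $C_j(\A)$ equal $(\frac12+o(1))n^3$. So do $\lambda_0(\A)$ and $\Phi^S(\A)$, for every $S$. Thus Theorem \ref{thm:sang} is asymptotically exact for the largest singular value.

There are about $2n\cdot3^{2n-1}$ nonzero singular values. Apart from a vanishing proportion, they fill the much smaller disc of radius
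\[
\frac{\Gamma(4/3)^{3/2}}{\sqrt{12}}\,n^{3/2}\approx0.2436\,n^{3/2}.
\]
For $0<\varrho<\Gamma(4/3)^3$, the proportion with $|\lambda_k|^2>\varrho n^3/12$ tends to the solution $w$ of
\[
\int_0^\infty e^{-ws-\varrho s^3}\,\rd s=1 .
\]
\end{example}

\section{Conclusion}

For rectangular tensors of order at least three satisfying (A1)--(A3), we have found the asymptotic number and distribution of the nonzero singular values, and the disc that they fill. The distribution depends on the laws of the entries only through the variance tensor $\V$. The radius is an explicit constant times $\sqrt{\lambda_0(\V)}$.

Two matters are not settled here. Discrete entries, such as random signs, are covered only after a polynomially small continuous perturbation. Also, the theorems do not describe the vanishing proportion of singular values outside the disc, and in particular they do not determine $\lambda_0(\A)$ for centred entries.

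\begin{thebibliography}{99}
\bibitem{AEK} J. Alt, L. Erd\H os, T. Kr\"uger, Local inhomogeneous circular law, Ann. Appl. Probab. 28 (2018) 148--203.
\bibitem{Bai} Z.D. Bai, Circular law, Ann. Probab. 25 (1997) 494--529.
\bibitem{BaBe} G. Bassanelli, F. Berteloot, Bifurcation currents in holomorphic dynamics on $\mathbb P^k$, J. Reine Angew. Math. 608 (2007) 201--235.
\bibitem{BHH} G. Ben Arous, D.Z. Huang, J. Huang, Long random matrices and tensor unfolding, arXiv:2110.10210.
\bibitem{Bonnin} R. Bonnin, Universality of the Wigner--Gurau limit for random tensors, arXiv:2404.14144.
\bibitem{BB} P. Breiding, P. B\"urgisser, Distribution of the eigenvalues of a random system of homogeneous polynomials, arXiv:1507.02539.
\bibitem{CPZ} K.C. Chang, K. Pearson, T. Zhang, Perron--Frobenius theorem for nonnegative tensors, Commun. Math. Sci. 6 (2008) 507--520.
\bibitem{CQZ} K.C. Chang, L. Qi, G. Zhou, Singular values of a real rectangular tensor, J. Math. Anal. Appl. 370 (2010) 284--294.
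\bibitem{Chatterjee} S. Chatterjee, A generalization of the Lindeberg principle, Ann. Probab. 34 (2006) 2061--2076.
\bibitem{CHNR} N. Cook, W. Hachem, J. Najim, D. Renfrew, Non-Hermitian random matrices with a variance profile (I): deterministic equivalents and limiting ESDs, Electron. J. Probab. 23 (2018).
\bibitem{Cooper} J. Cooper, Adjacency spectra of random and complete hypergraphs, arXiv:1507.07118.
\bibitem{FK} A. Frieze, R. Kannan, Quick approximation to matrices and applications, Combinatorica 19 (1999) 175--220.
\bibitem{Girko} V.L. Girko, The circular law, Teor. Veroyatnost. i Primenen. 29 (1984) 669--679.
\bibitem{Gurau} R. Gurau, On the generalization of the Wigner semicircle law to real symmetric tensors, arXiv:2004.02660.
\bibitem{Jou} J.-P. Jouanolou, Le formalisme du r\'esultant, Adv. Math. 90 (1991) 117--263.
\bibitem{Sang1} C. Sang, An $S$-type singular value inclusion set for rectangular tensors, J. Inequal. Appl. 2017:141.
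\bibitem{Sang2} C. Sang, A tighter $S$-type singular value inclusion set for rectangular tensors, arXiv preprint, June 2017.
\bibitem{SGC} M.E.A. Seddik, M. Guillaud, R. Couillet, When random tensors meet random matrices, arXiv:2112.12348.
\bibitem{SZ} B. Shiffman, S. Zelditch, Number variance of random zeros on complex manifolds, Geom. Funct. Anal. 18 (2008) 1422--1475.
\bibitem{Sniady} P. \'Sniady, Random regularization of Brown spectral measure, J. Funct. Anal. 193 (2002) 291--313.
\bibitem{TV} T. Tao, V. Vu, Random matrices: universality of ESDs and the circular law (with an appendix by M. Krishnapur), Ann. Probab. 38 (2010) 2023--2065.
\bibitem{YY} Y. Yang, Q. Yang, Singular values of nonnegative rectangular tensors, Front. Math. China 6 (2011) 363--378.
\end{thebibliography}
\end{document}
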